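\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\one}{\mathbf{1}}

\title{The Least Lebesgue Constant of Interpolation Sets for Model-Based Derivative-Free Optimization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a minimum Frobenius norm quadratic model must amplify errors in the function values.
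For $m$ points in a Euclidean ball of $\R^n$, the least amplification factor is of order $\sqrt n+m/n$.
If $n\ll m\ll n^2$, it is asymptotic to $\E|\sqrt n\,S+(m/n)(S^2-1)|$, where $S$ is a standard normal variable.
The best possible value is asymptotic to $\sqrt{2n/\pi}$, and it is reached exactly when $n\ll m\ll n^{3/2}$.
Powell's default set of $2n+1$ points, which has the optimal constant of well-poisedness, gives $\sqrt n$.
In high dimension, it is outperformed by an explicit set of the same size that is equally well poised.
\end{abstract}

\paragraph*{Mathematics Subject Classification (2010)} 90C56 $\cdot$ 41A05 $\cdot$ 41A10 $\cdot$ 65K05

\section{Introduction}

Model-based derivative-free optimization (DFO) methods minimize a function $f\colon\R^n\to\R$ by means of models that interpolate it on a finite set $\Y$~\cite{CSV,LMW}.
Let $\mathcal Q_n$ be the space of polynomials on $\R^n$ of degree at most two.
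Since $\Y$ normally has too few points to determine an element of $\mathcal Q_n$, a standard choice of model is the solution to
\begin{equation}\label{eq:mfn}
\min_{Q\in\mathcal Q_n}\ \|\nabla^2Q\|_\F\quad\text{s.t.}\quad Q(y)=f(y),\quad y\in\Y.
\end{equation}
Powell's NEWUOA~\cite{Powell} and its descendants apply the same rule to the difference between consecutive models.
By default, they start from the $2n+1$ points $0,\pm e_1,\dots,\pm e_n$, up to translation and scaling.

Ragonneau and Zhang~\cite[Theorem~3.2]{RZ} proved that this set minimizes the constant of well-poisedness in the unit ball, because each of its Lagrange polynomials is bounded there by one.
That constant measures the effect of an error in a single function value.
If all the values carry errors, the worst-case effect is measured instead by the sum of the absolute values of the Lagrange polynomials, whose maximum is the Lebesgue constant.
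This paper asks whether Powell's set, and his number of points, remain optimal for this measure, and what the optimum is.

Neither remains optimal in high dimension.
Let $\Gamma(n,m)$ be the least Lebesgue constant of a set of $m$ points in the unit ball that includes the centre.
Theorem~\ref{thm:main} shows that $\Gamma(n,m)$ is of order $\sqrt n+m/n$ for all admissible $m$.
It also shows that, if $m/n\to\infty$ and $m/n^2\to0$, then
\begin{equation}\label{eq:intro}
\Gamma(n,m)\sim\E\Big|\sqrt n\,S+\frac mn(S^2-1)\Big|,
\end{equation}
where $S$ is a standard normal variable.
Thus, $o(n^{3/2})$ pieces of curvature information can be interpolated at no asymptotic cost in stability, and the exponent $3/2$ is sharp.
Powell's set has Lebesgue constant $\sqrt n$ for $n\ge4$, which is asymptotically $\sqrt{\pi/2}$ times the best possible.
Even with $2n+1$ points and the optimal constant of well-poisedness, one can achieve $0.93\sqrt n+2$.

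Lebesgue constants are classical in approximation theory, and they appear in error bounds for DFO models~\cite{Roberts}.
The closest result that we know concerns linear interpolation, where $m=n+1$.
Nevskii~\cite{Nevskii} proved that the regular inscribed simplex is then optimal, with a constant between $\sqrt n$ and $\sqrt{n+1}$.
For fully determined interpolation in low dimension, good sets have been computed numerically~\cite{GT}.
Gaussian constants like those in~\eqref{eq:intro} occur for minimal projections.
The projection constant of $n$-dimensional Euclidean space is asymptotic to $\sqrt{2n/\pi}$~\cite{Grunbaum}, and Defant et al.~\cite{Defant1,Defant2} obtained limits involving Hermite polynomials for spaces of polynomials on spheres.
Those results concern arbitrary projections onto a fixed rotation-invariant space.
Here, the projection must be interpolatory, and its range depends on the points.
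We are not aware of an earlier determination of the least Lebesgue constant for underdetermined quadratic interpolation.

Section~\ref{sec:def} defines the Lebesgue constant and records two properties of the Lagrange polynomials.
Section~\ref{sec:main} examines some explicit sets, establishes lower bounds for all sets, and constructs sets that achieve~\eqref{eq:intro}.
It ends with open questions.
Section~\ref{sec:conclusion} summarizes the findings.

\section{Lebesgue constants of interpolation sets}\label{sec:def}

Throughout, $n\ge2$ and $n+2\le m\le(n+1)(n+2)/2$.
We write $\|\cdot\|$ for the Euclidean norm of vectors and the spectral norm of matrices, and $\|\cdot\|_*$ for the nuclear norm.
Translation and scaling allow us to work in the unit ball $\B=\{x\in\R^n:\|x\|\le1\}$.

\subsection{Lagrange polynomials and the Lebesgue constant}

A set $\Y=\{y^1,\dots,y^m\}$ is \emph{poised} if~\eqref{eq:mfn} has exactly one solution for every $f$.
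Its $i$th \emph{Lagrange polynomial} $L_i$ is the solution for the data $f(y^j)=\delta_{i,j}$.
The model of any $f$ is then $\sum_if(y^i)L_i$~\cite[Lemma~5.2]{CSV}.

\begin{definition}[Lebesgue constant]
The \emph{constant of well-poisedness} and the \emph{Lebesgue constant} of a poised set $\Y\subseteq\B$ are, respectively,
\[
\Lambda(\Y)=\max_{x\in\B}\max_{1\le i\le m}|L_i(x)|\quad\text{and}\quad\Gamma(\Y)=\max_{x\in\B}\sum_{i=1}^m|L_i(x)|.
\]
We denote by $\Gamma(n,m)$ the infimum of $\Gamma(\Y)$ over the poised sets $\Y\subseteq\B$ that have $m$ points and contain the origin.
\end{definition}

Errors of size at most $\delta$ in the function values change the model by at most $\Gamma(\Y)\delta$ on $\B$, and this bound is attained.
The same is true of Powell's update when the previous model is fixed.
Note that $\Gamma(\Y)\ge\Lambda(\Y)\ge1$.

Our lower bounds rest on the following identities.

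\begin{lemma}\label{lem:trace}
Let $\Y$ be poised, and write $L_i(x)=c_i+g_i^\T x+x^\T H_ix$ with $H_i$ symmetric. Then
\[
\sum_iL_i=1,\qquad\sum_ig_i^\T y^i=n,\qquad\sum_i(y^i)^\T H_iy^i=m-n-1,
\]
and $\tau=n^{-1}\sum_i\|y^i\|^2\tr H_i$ belongs to $[0,1]$.
\end{lemma}

\begin{proof}
Every affine function is its own model.
Hence, $\sum_iL_i=1$ and $\sum_iy^ig_i^\T=I$, which gives the first two identities.

Let $\mathcal N$ consist of the Hessians of the quadratics that vanish on $\Y$.
By poisedness, the $m$ interpolation conditions are independent, and no nonzero affine function vanishes on $\Y$.
Thus, $\dim\mathcal N=(n+1)(n+2)/2-m$, and its orthogonal complement among the symmetric matrices has dimension $m-n-1$.
Let $\Pi$ be the orthogonal projection onto this complement.
By~\eqref{eq:mfn}, the quadratic part of the model of $x^\T Hx$ is $x^\T\Pi(H)x$, so that
\[
\Pi(H)=\sum_i\big((y^i)^\T Hy^i\big)H_i.
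\]
Taking the trace of the operator $\Pi$ gives the third identity.
Finally, $n\tau=\tr\Pi(I)=\|\Pi(I)\|_\F^2\in[0,n]$.
\end{proof}

\subsection{Orthogonal unions}

Our constructions combine sets that lie in orthogonal subspaces.

\begin{lemma}\label{lem:union}
Let $\R^n$ be the orthogonal sum of subspaces $W_1,\dots,W_K$, and let $x^b$ be the component of $x$ in $W_b$.
Suppose that each $\Y_b\subseteq W_b$ contains the origin and is poised in $W_b$.
Then $\Y=\bigcup_b\Y_b$ is poised.
If a nonzero point has the Lagrange polynomial $L$ in $\Y_b$, then it has the Lagrange polynomial $x\mapsto L(x^b)$ in $\Y$.
\end{lemma}

\begin{proof}
A quadratic $Q$ interpolates $f$ on $\Y$ if and only if each restriction $Q_b=Q|_{W_b}$ does so on $\Y_b$.
Moreover, $\|\nabla^2Q\|_\F^2\ge\sum_b\|\nabla^2Q_b\|_\F^2$, with equality if and only if the off-diagonal blocks of $\nabla^2Q$ vanish.
The unique solution to~\eqref{eq:mfn} is therefore $f(0)+\sum_b[\hat f_b(x^b)-f(0)]$, where $\hat f_b$ is the model on $\Y_b$.
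\end{proof}

\section{The least Lebesgue constant}\label{sec:main}

We begin with explicit sets and then prove two lower bounds.
The matching upper bound requires two Gaussian lemmas and an analysis of random sets, after which we state the main theorem.

\subsection{Powell's set and other explicit sets}

For $m\le2n+1$, Powell's set $\Y^0_m$ consists of the first $m$ points of the list $0,e_1,\dots,e_n,-e_1,\dots,-e_n$.
If it contains both $e_j$ and $-e_j$, their Lagrange polynomials are $(x_j^2\pm x_j)/2$.
If it contains only $e_j$, the Lagrange polynomial of that point is $x_j$~\cite[Lemma~3.1]{RZ}.
In either case, the absolute values add up to $|x_j|$ on $\B$.
In particular, the Lagrange polynomials of $\Y^0_{2n+1}$ satisfy
\begin{equation}\label{eq:powell}
\sum_i|L_i(x)|=1-\|x\|^2+\|x\|_1,\qquad x\in\B.
\end{equation}
Maximizing $1-r^2+\sqrt n\,r$ over $r\in[0,1]$ gives $\Gamma(\Y^0_{2n+1})=\sqrt n$ for $n\ge4$.

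The next proposition shows that the optimal value of $\Lambda$ does not determine $\Gamma$, even when $m=2n+1$.
Its bound is below $\sqrt n$ for $n\ge817$.

\begin{proposition}\label{prop:polygons}
There is a poised set $\Y\subseteq\B$ of $2n+1$ points, including the origin, with $\Lambda(\Y)=1$ and $\Gamma(\Y)\le0.93\sqrt n+2$.
\end{proposition}

\begin{proof}
In $\R^2$, consider the origin and the vertices of a regular $N$-gon inscribed in the unit circle, with $N\in\{3,5\}$.
Write $x=r(\cos\theta,\sin\theta)$ and $\theta_j=\theta-2\pi j/N$.
We claim that the Lagrange polynomials of the vertices are
\[
L_j=\tfrac13(2r\cos\theta_j+r^2)\ \text{ if }N=3,\qquad L_j=\tfrac15(2r\cos\theta_j+r^2+2r^2\cos2\theta_j)\ \text{ if }N=5.
\]
These are quadratics that satisfy the interpolation conditions, and $\sum_jL_j=r^2$.
For $N=5$, this proves the claim, since $\dim\mathcal Q_2=6$.
For $N=3$, the data determine the trace of the Hessian, and a multiple of the identity is the unique matrix of least Frobenius norm with a given trace.
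The affine part is then determined as well.

For $r\le1$, we have $|L_j|\le1$.
For odd $N$, we also have $\sum_j|\cos\theta_j|\le1/\sin(\pi/(2N))$, and the mean of $(1+2\cos2\theta_j)^2$ is $3$ when $N=5$. Hence,
\[
\sum_j|L_j|\le\kappa_Nr+\sqrt3\,r^2,\qquad\kappa_3=\tfrac43,\quad\kappa_5=\tfrac25(1+\sqrt5).
\]
Write $n=4s+s'$ with $0\le s'\le3$.
Take the orthogonal union of $s$ triangles, $s$ pentagons, and $s'$ pairs $\pm e_j$, together with the origin.
It has $8s+2s'+1=2n+1$ points.
By Lemma~\ref{lem:union}, the Lagrange polynomial of the origin is $1-\|x\|^2$, and $\Lambda(\Y)=1$.
The Cauchy--Schwarz inequality gives
\[
\Gamma(\Y)\le\sqrt3+\big(s\kappa_3^2+s\kappa_5^2+s'\big)^{1/2}\le\sqrt3+(0.8634n+0.41)^{1/2}\le0.93\sqrt n+2.\qedhere
\]
\end{proof}

To cover all values of $m$, we add points in coordinate planes, as Powell also does~\cite[\S~3]{Powell}.

\begin{proposition}\label{prop:graph}
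We have $\Gamma(n,m)\le2\sqrt n+5m/n$.
\end{proposition}

\begin{proof}
If $m\le2n+1$, then the formulae above and $\sum_iL_i=1$ give $\Gamma(\Y^0_m)\le1+2\sqrt n$.

Otherwise, take a graph on $\{1,\dots,n\}$ with $m-2n-1$ edges whose degrees differ by at most one.
(Any graph that minimizes the sum of the squared degrees has this property.)
Its degrees are at most $2m/n-3$.
For each edge $ij$, add the point $y^{ij}=(e_i+e_j)/\sqrt2$ to $\Y^0_{2n+1}$.
The data determine the affine part of an interpolant, the diagonal of its Hessian, and the entries indexed by edges.
They leave the other entries free.
Thus, the set is poised, and the model is
\[
Q_0(x)+2\sum_{\text{edges }ij}\big[f(y^{ij})-Q_0(y^{ij})\big]x_ix_j,
\]
where $Q_0$ is the model on $\Y^0_{2n+1}$.
If $|f|\le1$, then~\eqref{eq:powell} gives $|Q_0|\le1+\sqrt n$ on $\B$ and $|Q_0(y^{ij})|\le\sqrt2$.
Since $2|x_ix_j|\le x_i^2+x_j^2$, the model is bounded on $\B$ by $1+\sqrt n+(1+\sqrt2)(2m/n-3)\le\sqrt n+5m/n$.
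\end{proof}

\subsection{Lower bounds}

The bounds in this subsection do not require $\Y$ to contain the origin.
The first one is effective when $m$ is proportional to $n$.
Its proof uses the Gaussian rounding argument familiar from Grothendieck-type inequalities~\cite{Rietz}.

\begin{theorem}\label{thm:lower1}
Every poised set $\Y\subseteq\B$ of $m$ points satisfies
\[
\Gamma(\Y)^2\ge\frac2\pi\,n+\Big(1-\frac2\pi\Big)\frac{n^2}m.
\]
\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:trace}.
Since $2g_i^\T x=L_i(x)-L_i(-x)$, we have $\sum_i|g_i^\T x|\le\Gamma(\Y)$ on $\B$.
Hence, $\|\sum_i\epsilon_ig_i\|\le\Gamma(\Y)$ for all signs $\epsilon_i$.
Write $g_i=a_iu_i$ with $a_i\ge0$ and $\|u_i\|=1$, and note that $\sum_ia_i\ge\sum_ig_i^\T y^i=n$.
Take $\epsilon_i=\sgn(u_i^\T G)$ with $G\sim N(0,I)$, so that $\E\epsilon_i\epsilon_j=(2/\pi)\arcsin(u_i^\T u_j)$.
Using $t\arcsin t\ge t^2$ for the terms with $i\ne j$, we obtain
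\[
\Gamma(\Y)^2\ge\E\Big\|\sum_i\epsilon_ig_i\Big\|^2\ge\frac2\pi\Big\|\sum_ia_iu_iu_i^\T\Big\|_\F^2+\Big(1-\frac2\pi\Big)\sum_ia_i^2.
\]
The matrix on the right has trace at least $n$, so its squared Frobenius norm is at least $n$.
Finally, $\sum_ia_i^2\ge n^2/m$.
\end{proof}

From now on, $S$ is a standard normal variable with density $\varphi$, and
\[
\Psi(a,b)=\E\,|aS+b(S^2-1)|.
\]
This is a norm on $\R^2$ that is even in each argument, and hence nondecreasing in $|a|$ and $|b|$.
Since $\Psi(1,0)=\sqrt{2/\pi}$ and $\Psi(0,1)=4\varphi(1)=\sqrt{8/(\pi\mathrm e)}$, we have
\begin{equation}\label{eq:psi}
(a+b)/3\le\Psi(a,b)\le a+b,\qquad a,b\ge0.
\end{equation}
The second bound adapts the classical averaging argument for projections~\cite{Rudin}.

\begin{theorem}\label{thm:lower2}
Every poised set $\Y\subseteq\B$ of $m$ points satisfies
\[
\Gamma(\Y)\ge\Psi\Big(\sqrt n,\frac mn\Big)-\sqrt{\frac2n}\Big(\sqrt n+\frac mn\Big)-7.
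\]
\end{theorem}

\begin{proof}
Let $u$ be uniform on the unit sphere, and let $s\colon[-1,1]\to[-1,1]$ be measurable. Put
\[
\alpha_0=\E s(u_1),\qquad\alpha_1=\E[s(u_1)u_1],\qquad\alpha_2=\E\Big[s(u_1)\frac{nu_1^2-1}{n-1}\Big],
\]
and define
\[
h_i(y)=\alpha_0\E L_i(u)+\alpha_1g_i^\T y+\alpha_2\Big(y^\T H_iy-\frac{\tr H_i}n\|y\|^2\Big).
\]
If $\|y\|=1$, then conditioning on $y^\T u$ shows that $h_i(y)=\E[s(y^\T u)L_i(u)]\le\E|L_i(u)|$.
As $h_i$ is harmonic, the inequality $h_i\le\E|L_i(u)|$ extends to $\B$.
Lemma~\ref{lem:trace} now yields
\[
\Gamma(\Y)\ge\sum_ih_i(y^i)=\alpha_0+n\alpha_1+(m-n-1-\tau)\alpha_2.
\]
Let $\zeta=\sqrt n\,u_1$ and $\beta=(m-n-1-\tau)/(n-1)$.
The right-hand side is $\E[s(u_1)(1+\sqrt n\,\zeta+\beta(\zeta^2-1))]$, and we choose $s$ to be the sign of the second factor.
Since
\[
\frac mn-\beta=\frac{n+1+\tau-m/n}{n-1}\in[0,3]\quad\text{and}\quad\E|\zeta^2-1|\le2,
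\]
we obtain $\Gamma(\Y)\ge\E|\sqrt n\,\zeta+(m/n)(\zeta^2-1)|-7$.
To finish, realize $S$ as $\sigma\zeta$, where $\sigma\ge0$ is independent of $\zeta$ and $n\sigma^2$ is chi-squared with $n$ degrees of freedom.
Both $\E|S-\zeta|$ and $\E|S^2-\zeta^2|$ are at most $\E|\sigma^2-1|\le\sqrt{2/n}$.
\end{proof}

\subsection{Two Gaussian lemmas}

The first lemma controls how the Lebesgue constant behaves under orthogonal unions.

\begin{lemma}\label{lem:concave}
If $a,b>0$, $r_1,\dots,r_K\ge0$, and $\sum_jr_j^2\le1$, then $\sum_j\Psi(ar_j,br_j^2)\le\Psi(a\sqrt K,b)$.
\end{lemma}

\begin{proof}
Let $\psi(u)=\Psi(\sqrt u,1)$ and $h(t)=t\varphi(t)$.
If $\sqrt u=2\sinh\theta$, then the roots of $t^2+\sqrt u\,t-1$ are $\mathrm e^{-\theta}$ and $-\mathrm e^\theta$.
Differentiating under the expectation gives
\[
\psi'(u)=\frac{\varphi(\mathrm e^{-\theta})-\varphi(\mathrm e^\theta)}{\mathrm e^\theta-\mathrm e^{-\theta}}
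=\frac{\int_0^\theta[\mathrm e^zh(\mathrm e^z)+\mathrm e^{-z}h(\mathrm e^{-z})]\,\mathrm dz}{\int_0^\theta[\mathrm e^z+\mathrm e^{-z}]\,\mathrm dz}.
\]
The ratio of the integrands is a convex combination of $h(\mathrm e^z)$ and $h(\mathrm e^{-z})$, both of which decrease for $z\ge0$.
The weight of the former increases with $z$, and $h(\mathrm e^z)/h(\mathrm e^{-z})=\exp(2z-\sinh2z)\le1$.
Hence, the ratio of the integrands decreases, and so does $\psi'$.
Thus, $\psi$ is concave, and so is the function
\[
s\mapsto\Psi(a\sqrt s,bs)=bs\,\psi\big(a^2/(b^2s)\big).
\]
This function is also nondecreasing, so the sum in the lemma is at most $K\Psi(a/\sqrt K,b/K)=\Psi(a\sqrt K,b)$.
\end{proof}

When $x$ is strongly correlated with a few interpolation points, the values $L_i(x)$ are described by a quadratic form that need not have rank one.
The next lemma will show that such points $x$ do not spoil the sharp constant.

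\begin{lemma}\label{lem:gauss}
Let $G\sim N(0,I)$ in $\R^k$, let $x$ be a unit vector, and let $H$ be a symmetric matrix.
Suppose that $\tr H\ge0$ and that $y^\T Hy\le0$ whenever $y\perp x$.
With $A=x^\T Hx$, we have, for all $\alpha\in\R$,
\[
\E\,|\alpha x^\T G+G^\T HG-\tr H|\le\Psi\Big(\alpha,\sqrt{2\|H\|_\F^2-A^2}\Big).
\]
\end{lemma}

\begin{proof}
Diagonalize the quadratic form on $x^\perp$. The variable on the left becomes
\[
F=AS^2+\beta S-\rho,\qquad\beta=\alpha-2\sum_jw_j\xi_j,\qquad\rho=A+\sum_j\mu_j(\xi_j^2-1),
\]
where $S,\xi_1,\dots,\xi_{k-1}$ are independent standard normal variables and $\mu_j\ge0$.
Moreover, $c=A-\sum_j\mu_j=\tr H\ge0$, and
\begin{equation}\label{eq:invariant}
2\|H\|_\F^2-A^2=A^2+2\|\mu\|^2+4\|w\|^2.
\end{equation}
By continuity, we may assume that $c>0$.
We will shrink first $w$ and then $\mu$ to zero, while increasing $A$ so that~\eqref{eq:invariant} stays constant.
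This keeps $c$ positive.
It suffices to show that $\E|F|$ does not decrease in the process, because its final value is the asserted bound.

Given $\xi$, the polynomial $At^2+\beta t-\rho$ has roots $t_-<0<t_+$.
Let $D=(\beta^2+4A\rho)^{1/2}$, so that $|t_\pm|D=At_\pm^2+\rho$.
For a function $p(S,\xi)$, define
\[
\langle p\rangle=\E\sum_\pm p(t_\pm,\xi)\frac{\varphi(t_\pm)}D.
\]
Since $D\ge2\sqrt{Ac}$, the roots are smooth, with derivatives growing at most polynomially in $\xi$.
This justifies the differentiations and Gaussian integrations by parts below.
As $\E F=0$, we have
\[
\mathcal E(A,\mu,w):=\tfrac12\E|F|=\E\int_{t_-}^{t_+}(\rho-\beta t-At^2)\varphi(t)\,\mathrm dt.
\]
Using $(t\varphi)'=(1-t^2)\varphi$ and $\partial t_\pm/\partial\xi_j=\pm2(\mu_j\xi_j+w_jt_\pm)/D$, we obtain
\begin{align}
\partial_A\mathcal E&=\E\sum_\pm|t_\pm|\varphi(t_\pm)=\langle AS^2+\rho\rangle,\label{eq:dA}\\
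\partial_{w_j}\mathcal E&=\E\Big[\xi_j\int_{t_-}^{t_+}2t\varphi(t)\,\mathrm dt\Big]=4\mu_j\langle S\xi_j\rangle+4w_j\langle S^2\rangle.\label{eq:dw}
\end{align}

\emph{Step 1: removing $w$.} We claim that
\begin{equation}\label{eq:reflect}
Aw_j\langle S\xi_j\rangle\le w_j^2\langle\xi_j^2\rangle.
\end{equation}
We check this for the contribution of the positive roots.
The negative roots are covered by changing the signs of $S$, $\alpha$, and $w$.
Pair the two vectors $\xi$ that differ only in the sign of $\xi_j$, and label them $1$ and $2$ so that $w_j\xi_j$ equals $\gamma>0$ and $-\gamma$, respectively.
They have the same $\rho$, and their positive roots satisfy $t_1>t_2$.
Put $\varkappa=\rho/(t_1t_2)$ and $\omega_i=\varphi(t_i)/D_i$.
From $\beta_i=\rho/t_i-At_i$ and $D_i=\rho/t_i+At_i$, we get
\[
4\gamma=(t_1-t_2)(A+\varkappa),\qquad D_1+D_2=(t_1+t_2)(A+\varkappa),\qquad t_1D_2-t_2D_1=\varkappa(t_1^2-t_2^2).
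\]
Since $\omega_1/\omega_2\le D_2/D_1$, it follows that
\[
\frac{t_1\omega_1-t_2\omega_2}{\omega_1+\omega_2}\le\frac{t_1D_2-t_2D_1}{D_1+D_2}=\frac{4\gamma\varkappa}{(A+\varkappa)^2}\le\frac\gamma A.
\]
Thus, $A\gamma(t_1\omega_1-t_2\omega_2)\le\gamma^2(\omega_1+\omega_2)$, and integration gives~\eqref{eq:reflect}.
Because $\mu_j\xi_j^2\le\rho$, relations~\eqref{eq:dA}--\eqref{eq:reflect} imply that
\[
\sum_jw_j\partial_{w_j}\mathcal E\le\frac{4\|w\|^2}A\,\partial_A\mathcal E.
\]
This says precisely that $\mathcal E$ does not decrease when $w$ is scaled down with $A^2+4\|w\|^2$ fixed.

\emph{Step 2: removing $\mu$.} Now $w=0$, so $\omega(\rho)=[\varphi(t_+)+\varphi(t_-)]/D$ is a function of $\rho$ alone.
It is decreasing, since $|t_\pm|$ and $D$ increase with $\rho$.
Integration by parts gives
\[
\partial_{\mu_j}\mathcal E=\E\Big[(\xi_j^2-1)\int_{t_-}^{t_+}\varphi(t)\,\mathrm dt\Big]=2\mu_j\E[\xi_j^2\omega(\rho)].
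\]
Weighting the chi-squared density with one degree of freedom by its argument gives the one with three degrees of freedom.
Hence, $\E[\xi_j^2\omega(\rho)]=\bar\omega(\mu_j)$, where $\bar\omega(s)=\E\omega(\rho+sZ)$ and $Z$ is an independent chi-squared variable with two degrees of freedom.
In particular, $\langle\rho\rangle=c\,\bar\omega(0)+\sum_j\mu_j\bar\omega(\mu_j)$.

The function $\bar\omega$ is decreasing.
Apply Chebyshev's association inequality to $s$ and $\bar\omega(s)$, under the probability distribution with mass $c/A$ at $0$ and mass $\mu_j/A$ at each $\mu_j$. We obtain
\[
\sum_j\mu_j\partial_{\mu_j}\mathcal E=2\sum_j\mu_j^2\bar\omega(\mu_j)\le\frac{2\|\mu\|^2}A\langle\rho\rangle\le\frac{2\|\mu\|^2}A\,\partial_A\mathcal E.
\]
Therefore, $\mathcal E$ does not decrease when $\mu$ is scaled down with $A^2+2\|\mu\|^2$ fixed.
\end{proof}

\subsection{Random interpolation sets}

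In this subsection, we consider a sequence of pairs $(k,N)$ such that
\begin{equation}\label{eq:regime}
d=N/k\to\infty\quad\text{and}\quad\varepsilon=\sqrt N/k\to0.
\end{equation}
All statements are for sufficiently late terms of the sequence.
The constants implied by $O$ are absolute, and the rates implied by $o$ depend only on the sequence.

Given unit vectors $v_1,\dots,v_N\in\R^k$, let $V$ be the matrix with rows $v_j^\T$, and let $\one\in\R^N$ be the vector of ones.
For a unit vector $x$, define
\[
p(x)=\big((v_j^\T x)^2\big)_{j=1}^N\quad\text{and}\quad q(x)=p(x)-\one/k.
\]
We also put
\[
X_j=\sqrt k\,v_j,\qquad U=\big[V\ \ \one/\sqrt k\big],\qquad\Theta=\big((v_i^\T v_j)^2\big)_{i,j},\qquad R=\Theta-I-\one\one^\T/k.
\]

\subsubsection{Properties of random points}

\begin{lemma}\label{lem:random}
The vectors $v_j$ can be chosen so that the following hold, uniformly over unit vectors $x$.
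\begin{enumerate}
\item[(a)] $\|R\|=O(\varepsilon)$, $\|U^\T U/d-I\|=o(1)$, and $|v_i^\T v_j|\le k^{-1/3}$ for $i\ne j$.
\item[(b)] For each $i$, the $i$th largest entry of $p(x)$ is $O\big(1/i+k^{-1}\log(\mathrm eN/i)\big)$.
\item[(c)] $\|U^\T q(x)\|=O(1)+o(d/\sqrt k)$.
\item[(d)] With $G\sim N(0,I)$, uniformly over $y\in\R^k$ and symmetric $H$,
\[
\frac1N\sum_j|y^\T X_j+X_j^\T HX_j-\tr H|\le\E|y^\T G+G^\T HG-\tr H|+o(\|y\|+\|H\|_*).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $v_j$ independently and uniformly from the unit sphere.
We show that each property holds with probability tending to one.
The $X_j$ are isotropic and sub-Gaussian with an absolute constant, and we use four known results.
\begin{itemize}
\item With probability tending to one, $\|\Theta-\E\Theta\|=O(1/k+\varepsilon+\varepsilon^2)$, where $\E\Theta=(1-1/k)I+\one\one^\T/k$~\cite[Lemma~2.1]{BMMP}.
\item We have $\E\|N^{-1}\sum_jX_jX_j^\T-I\|=O(d^{-1/2})$~\cite[Theorem~4.7.1]{Vershynin}.
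\item A matrix whose rows are $i$ prescribed vectors $X_j$ has norm at most $\sqrt i+O(\sqrt k+t)$, with probability at least $1-2\exp(-t^2)$~\cite[Theorem~4.6.1]{Vershynin}.
\item Let $\chi$ be $\lambda$-Lipschitz with $\chi(0)=0$, and let the $\epsilon_j$ be independent random signs. By symmetrization and contraction~\cite[Lemma~6.3 and Theorem~4.12]{LT}, for a class of functions $\phi$,
\begin{equation}\label{eq:contraction}
\E\sup_\phi\Big|\frac1N\sum_j\chi(\phi(X_j))-\E\chi(\phi(X_1))\Big|\le4\lambda\,\E\sup_\phi\Big|\frac1N\sum_j\epsilon_j\phi(X_j)\Big|.
\end{equation}
\end{itemize}

(a) The first result bounds $R$.
The blocks of $U^\T U/d$ are $N^{-1}\sum_jX_jX_j^\T$, the vector $N^{-1}\sum_jX_j$ and its transpose, and $1$.
The second result and $\E\|N^{-1}\sum_jX_j\|^2=1/d$ thus give the second assertion.
The third follows from a union bound, since $|v_i^\T v_j|>k^{-1/3}$ has probability at most $2\exp(-k^{1/3}/2)$ and $N\le k^2$.

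(b) Apply the third result with $t^2=k+i\log(\mathrm eN/i)$ to each of the at most $(\mathrm eN/i)^i$ sets of $i$ indices, for every $i$.
Except with probability $2N\mathrm e^{-k}$, any $i$ entries of any $p(x)$ then sum to $O(1+ik^{-1}\log(\mathrm eN/i))$.

(d) Take the functions $\phi(X)=y^\T X+X^\T HX-\tr H$ with $\|y\|+\|H\|_*\le1$.
For this class, the last expectation in~\eqref{eq:contraction} is at most
\[
\E\Big\|\frac1N\sum_j\epsilon_jX_j\Big\|+\E\Big\|\frac1N\sum_j\epsilon_j(X_jX_j^\T-I)\Big\|\le d^{-1/2}+2\,\E\Big\|\frac1N\sum_jX_jX_j^\T-I\Big\|=O(d^{-1/2}).
\]
Taking $\chi(t)=|t|$ and using Markov's inequality proves~(d) with $X_1$ in place of $G$.
Write $G=\sigma X_1$, with $\sigma$ independent of $X_1$, as in the proof of Theorem~\ref{thm:lower2}.
Then $\E|\phi(G)-\phi(X_1)|\le\sqrt{2/k}$, which gives~(d).

(c) Let $T=d^{1/8}$, and let $\chi(t)$ be the cube of the projection of $t$ onto $[-T,T]$.
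This function is odd and $3T^2$-Lipschitz.
By~\eqref{eq:contraction} and Markov's inequality, $\sum_j\chi(x^\T X_j)=o(N)$ uniformly in $x$.
By~(a), we have $\sum_j(x^\T X_j)^2\le2N$, so that $|x^\T X_j|>T$ for at most $2N/T^2=o(N)$ indices.
Using~(b) for those indices, we find
\[
\Big|\sum_j(v_j^\T x)^3\Big|\le o(Nk^{-3/2})+O\bigg(\sum_{i\le2N/T^2}\big[i^{-3/2}+k^{-3/2}\log^{3/2}(\mathrm eN/i)\big]\bigg)=O(1)+o(d/\sqrt k).
\]
By polarization, $\|V^\T p(x)\|$ obeys the same bound.
Finally, (a) shows that both $\|V^\T\one\|/k$ and $\one^\T q(x)/\sqrt k=(\|Vx\|^2-d)/\sqrt k$ are $o(d/\sqrt k)$.
\end{proof}

\subsubsection{Estimate of the Lagrange polynomials}

We now approximate the Lagrange polynomials of these points.
As in~\cite{BMMP}, the few large entries of $p(x)$ are handled separately from the others.

\begin{proposition}\label{prop:block}
For the vectors of Lemma~\ref{lem:random}, the set $\{0,v_1,\dots,v_N\}$ is poised in $\R^k$.
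Let $L$ be the vector of the Lagrange polynomials of $v_1,\dots,v_N$.
Uniformly over unit vectors $x$ and $r\in[0,1]$,
\[
\|L(rx)\|_1+|\one^\T L(rx)|\le\Psi(r\sqrt k,r^2d)+o(r\sqrt k+r^2d)+O(r^2\sqrt k).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:random}(a), $\Theta\succeq I/2$ and $V$ has full column rank, so the set is poised.
Consider data that vanish at the origin and form a vector $\mathbf f$ at the other points.
By the KKT conditions, the model is $y\mapsto g^\T y+\sum_j\lambda_j(v_j^\T y)^2$, where $\Theta\lambda+Vg=\mathbf f$ and $V^\T\lambda=0$.
Since this system is symmetric, there is a vector $\nu$ such that
\begin{equation}\label{eq:kkt}
\Theta L(rx)+V\nu=r^2p(x),\qquad V^\T L(rx)=rx.
\end{equation}
Write $p=p(x)$ and $q=q(x)$.
Let $\eta=\delta(r\sqrt k+r^2d)+r^2\sqrt k$, where $\delta\to0$ slowly enough to dominate every $o(1)$ below.

\emph{Step 1: an approximate solution.}
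Let $M=\lceil k^{1/4}\rceil$ and $\kappa=(1+Mk^{-1/3})^{-1}$, so that $\kappa\to1$.
Let $J$ index the $M$ largest entries of $p$.
Put $a_j=\kappa p_j$ for $j\in J$ and $a_j=0$ otherwise.
By Gershgorin's theorem, the Gram matrix of $(v_j)_{j\in J}$ and the submatrix $\Theta_{J,J}$ both have norm at most $1/\kappa$. Hence,
\begin{equation}\label{eq:a}
\|a\|_1\le1\quad\text{and}\quad a^\T\Theta a\le\|a\|^2/\kappa=a^\T p.
\end{equation}
Lemma~\ref{lem:random}(b) gives $\sum_{j\notin J}p_j^2=O(1/M+\varepsilon^2)$.
Since $\|\one/k\|=\varepsilon$, it follows that
\begin{equation}\label{eq:qa}
\|q-a\|=o(1).
\end{equation}
Using $Re_j=q(v_j)-e_j$, define
\begin{equation}\label{eq:z}
z=q-Ra=q(x)-\sum_ja_jq(v_j)+a\quad\text{and}\quad\ell=\frac rdVx+r^2z.
\end{equation}

\emph{Step 2: the size of $\ell$.}
With $H=xx^\T-\sum_ja_jv_jv_j^\T$, we have
\[
\ell_j-r^2a_j=\frac1N\big[r\sqrt k\,x^\T X_j+r^2d\,(X_j^\T HX_j-\tr H)\big].
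\]
The form $y^\T Hy$ is nonpositive on $x^\perp$.
By~\eqref{eq:a}, we also have $\tr H\ge0$, $\|H\|_*\le2$, and
\[
\|H\|_\F^2=1-2a^\T p+a^\T\Theta a\le1-a^\T p=x^\T Hx=:A.
\]
Therefore, $2\|H\|_\F^2-A^2\le2A-A^2\le1$.
Lemma~\ref{lem:random}(d), followed by Lemma~\ref{lem:gauss} for the matrix $r^2dH$, yields
\begin{equation}\label{eq:ell}
\|\ell\|_1\le\Psi(r\sqrt k,r^2d)+O(\eta).
\end{equation}

\emph{Step 3: the error of the approximation.}
Let $b=(rx,r^2/\sqrt k)-U^\T\ell\in\R^{k+1}$.
By Lemma~\ref{lem:random}(a), $U^\T Vx/d$ is within $o(1)$ of $(x,0)$.
The rows of $U$ have norm at most $\sqrt2$, so~\eqref{eq:a}, \eqref{eq:z}, and Lemma~\ref{lem:random}(c) give $\|U^\T z\|=O(1)+o(d/\sqrt k)$.
Thus, $\|b\|=O(\eta/\sqrt k)$.
The vector $c=U(U^\T U)^{-1}b$ then has norm $O(\eta/\sqrt N)$, and $\tilde\ell=\ell+c$ satisfies
\[
V^\T\tilde\ell=rx\quad\text{and}\quad\one^\T\tilde\ell=r^2.
\]
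Consequently, $\Theta\tilde\ell-r^2p=(I+R)\tilde\ell-r^2q=(r/d)Vx+\varrho$, where
\[
\varrho=\frac rdRVx+r^2R(q-a)-r^2R^2a+(I+R)c.
\]
By~\eqref{eq:qa} and Lemma~\ref{lem:random}(a),
\[
\|\varrho\|=O(\varepsilon r/\sqrt d)+o(\varepsilon r^2)+O(\eta/\sqrt N)=O(\eta/\sqrt N),
\]
where we have used $\sqrt{N/d}=\sqrt k$ and $\varepsilon\sqrt N=d$.

Let $h=\tilde\ell-L(rx)$.
According to~\eqref{eq:kkt}, we have $V^\T h=0$, and $\Theta h-\varrho$ lies in the range of $V$.
Hence, $\|h\|^2/2\le h^\T\Theta h=h^\T\varrho$, so that $\|h\|\le2\|\varrho\|$.
Both $\|h\|_1$ and $\|c\|_1$ are therefore $O(\eta)$.
It follows that $\|L(rx)\|_1\le\|\ell\|_1+O(\eta)$ and $|\one^\T L(rx)|\le r^2+\|h\|_1=O(\eta)$.
Together with~\eqref{eq:ell}, this proves the proposition.
\end{proof}

\subsection{The optimal constant and the optimal number of points}

With $k=n$, the term $O(r^2\sqrt k)$ in Proposition~\ref{prop:block} may be as large as the main term.
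We reduce it by using many orthogonal subspaces, which costs nothing by Lemma~\ref{lem:concave}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for $n\ge2$ and $n+2\le m\le(n+1)(n+2)/2$,
\begin{equation}\label{eq:order}
c\Big(\sqrt n+\frac mn\Big)\le\Gamma(n,m)\le2\sqrt n+\frac{5m}n.
\end{equation}
If $n\to\infty$, $m/n\to\infty$, and $m/n^2\to0$, then
\begin{equation}\label{eq:sharp}
\frac{\Gamma(n,m)}{\Psi(\sqrt n,m/n)}\to1.
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower2} and~\eqref{eq:psi} give
\begin{equation}\label{eq:liminf}
\Gamma(n,m)\ge(1-o(1))\,\Psi(\sqrt n,m/n)\quad\text{as }n\to\infty,
\end{equation}
uniformly in $m$.
This proves the lower bound in~\eqref{eq:order} for large $n$, and $\Gamma(n,m)\ge1$ covers the finitely many remaining pairs.
The upper bound is Proposition~\ref{prop:graph}.

For~\eqref{eq:sharp}, fix a positive integer $K$.
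Split $n=\sum_{b=1}^Kk_b$ and $m-1=\sum_{b=1}^KN_b$ into integers as evenly as possible.
Then $k_b\sim n/K$ and $N_b/k_b\sim m/n$, and each sequence $(k_b,N_b)$ satisfies~\eqref{eq:regime}.
Let $\Y$ be the orthogonal union of the corresponding sets from Proposition~\ref{prop:block}.
By Lemma~\ref{lem:union}, it is a poised set of $m$ points that contains the origin.

Take $x\in\B$, and let $r_b=\|x^b\|$.
The Lagrange polynomial of the origin is one minus the sum of the others.
Hence, Proposition~\ref{prop:block} and Lemma~\ref{lem:concave} give, with an absolute constant $C$ and uniformly in $x$,
\begin{align*}
\sum_i|L_i(x)|&\le1+\sum_{b=1}^K\Big[\Psi\big(r_b\sqrt{n/K},\,r_b^2m/n\big)+Cr_b^2\sqrt{n/K}\Big]+o(\sqrt n+m/n)\\
&\le\Psi(\sqrt n,m/n)+C\sqrt{n/K}+o(\sqrt n+m/n).
\end{align*}
By~\eqref{eq:psi}, the upper limit of the ratio in~\eqref{eq:sharp} is at most $1+3C/\sqrt K$.
Since $K$ is arbitrary, this and~\eqref{eq:liminf} prove~\eqref{eq:sharp}.
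\end{proof}

We can now identify the best numbers of interpolation points.

\begin{corollary}\label{cor:best}
As $n\to\infty$, we have $\min_m\Gamma(n,m)\sim\sqrt{2n/\pi}$.
A sequence $m=m(n)$ satisfies $\Gamma(n,m)\sim\sqrt{2n/\pi}$ if and only if $m/n\to\infty$ and $m/n^{3/2}\to0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower1} gives $\Gamma(n,m)\ge\sqrt{2n/\pi}$ for every $m$.
The two conditions are sufficient by~\eqref{eq:sharp}, because $\Psi(\sqrt n,m/n)=\sqrt n\,\Psi(1,m/n^{3/2})$.

If $m/n$ is bounded along a subsequence, then Theorem~\ref{thm:lower1} keeps $\Gamma(n,m)/\sqrt n$ away from $\sqrt{2/\pi}$ along it.
If $m/n^{3/2}\ge b>0$ along a subsequence, then~\eqref{eq:liminf} does the same, because
\[
\Psi(1,b)>\E\big[\sgn(S)\,(S+b(S^2-1))\big]=\sqrt{2/\pi}.
\]
The inequality is strict since $S+b(S^2-1)$ is negative for small positive $S$.
\end{proof}

Beyond this range, the curvature term dominates.
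If $m/n^{3/2}\to\infty$ and $m/n^2\to0$, then~\eqref{eq:sharp} becomes $\Gamma(n,m)\sim\sqrt{8/(\pi\mathrm e)}\,m/n$.

\subsection{Remarks and open questions}

Theorem~\ref{thm:main} gives the order of $\Gamma(n,m)$ for every $m$, but not the sharp constant when $m$ is proportional to $n$ or to $n^2$.
For Powell's number of points, Theorem~\ref{thm:lower1} and Proposition~\ref{prop:polygons} show that
\[
0.904<\sqrt{\frac12+\frac1\pi}\le\liminf_{n\to\infty}\frac{\Gamma(n,2n+1)}{\sqrt n}\le\limsup_{n\to\infty}\frac{\Gamma(n,2n+1)}{\sqrt n}\le0.93.
\]
We do not know the exact value.
Nor do we know whether~\eqref{eq:sharp} persists for $m$ proportional to $n^2$, where the matrix $R$ is no longer small.

The sets that achieve~\eqref{eq:sharp} are random, and we make no claim about their constant of well-poisedness.
It would be interesting to know whether~\eqref{eq:sharp} can be achieved by explicit sets, or by sets with $\Lambda(\Y)=1$.

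\section{Conclusion}\label{sec:conclusion}

We have determined the least Lebesgue constant of minimum Frobenius norm interpolation in a ball, up to an absolute factor for every number of points, and asymptotically when $n\ll m\ll n^2$.
Powell's default set has the optimal order $\sqrt n$.
Asymptotically, other sets of the same size improve on it by at least $7\%$ and by less than $10\%$, and no set of any size improves on it by more than the factor $\sqrt{2/\pi}$.
The optimal order survives up to $O(n^{3/2})$ points and no further.
Thus, worst-case sensitivity to errors permits far more than $2n+1$ interpolation points, provided that they are well placed.

\begin{thebibliography}{99}

\bibitem{BMMP} A.~S. Bandeira, A.~Maillard, S.~Mendelson, and E.~Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181, version of October 2024.

\bibitem{CSV} A.~R. Conn, K.~Scheinberg, and L.~N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.

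\bibitem{Defant1} A.~Defant, D.~Galicer, M.~Mansilla, M.~Masty{\l}o, and S.~Muro. Minimal projections onto spaces of polynomials on real Euclidean spheres. arXiv:2405.12123, 2024.

\bibitem{Defant2} A.~Defant, D.~Galicer, M.~Mansilla, M.~Masty{\l}o, S.~Muro, and P.~Zadunaisky. Projection constants of polynomial spaces via representation theory. arXiv:2609.22050, 2026.

\bibitem{Grunbaum} B.~Gr\"unbaum. Projection constants. \emph{Trans. Amer. Math. Soc.}, 95:451--465, 1960.

\bibitem{GT} M.~Gunzburger and A.~L. Teckentrup. Optimal point sets for total degree polynomial interpolation in moderate dimensions. arXiv:1407.3291, 2014.

\bibitem{LMW} J.~Larson, M.~Menickelly, and S.~M. Wild. Derivative-free optimization methods. \emph{Acta Numer.}, 28:287--404, 2019.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Nevskii} M.~Nevskii. The minimum norm of a projector under linear interpolation on a Euclidean ball. arXiv:2305.00687, 2023.

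\bibitem{Powell} M.~J.~D. Powell. The NEWUOA software for unconstrained optimization without derivatives. In \emph{Large-Scale Nonlinear Optimization}, pages 255--297. Springer, 2006.

\bibitem{RZ} T.~M. Ragonneau and Z.~Zhang. An optimal interpolation set for model-based derivative-free optimization methods. arXiv preprint, February 2023.

\bibitem{Rietz} R.~E. Rietz. A proof of the Grothendieck inequality. \emph{Israel J. Math.}, 19:271--276, 1974.

\bibitem{Roberts} L.~Roberts. Introduction to interpolation-based optimization. arXiv:2510.04473, 2025.

\bibitem{Rudin} W.~Rudin. Projections on invariant subspaces. \emph{Proc. Amer. Math. Soc.}, 13:429--432, 1962.

\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.

\end{thebibliography}

\end{document}
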